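\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}

\begin{document}

\begin{frontmatter}

\title{Short Inapproximability Proofs for Mobility Offer Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A company with a shared fleet must decide which trip receives which vehicle.
Knopp, Biesinger, and Prandtstetter model this task as the \emph{mobility offer allocation problem}
and show that, unless $P = NP$, it cannot be approximated within any factor in polynomial time.
Their proof relies on the NP-completeness of interval scheduling with machine availabilities,
which is obtained through a chain of reductions.
We prove their theorem in one paragraph, directly from the independent set problem,
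by streamlining ideas known from interval selection and list coloring.
We also treat the restricted instances of the original proof,
where a vehicle is offered for exactly those trips that lie within its availability interval.
For these, one short reduction from three-dimensional matching replaces the entire chain.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When employees share a pool of cars, their trips compete for the same vehicles.
Each trip is a \emph{mobility demand},
and each way of making it, such as a particular car or a taxi, is a \emph{mobility offer}.
The Mobility Offer Allocation Problem (MOAP) of Knopp, Biesinger, and Prandtstetter~\cite{Knopp2018}
asks for a cheapest choice of offers that covers all demands and never double-books a car.
Theorem~1 of~\cite{Knopp2018} states that, if $P \neq NP$,
no polynomial-time algorithm approximates the MOAP within any factor.
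This paper proves that theorem without using any earlier result on scheduling or coloring.

\subsection{Related Work}

The proof in~\cite{Knopp2018} rewrites an instance of
interval scheduling with machine availabilities (ISMA) using offers of cost zero,
and adds to each demand an offer of cost one that needs no vehicle.
We keep this choice of costs.
The combinatorial work is left to the NP-completeness of ISMA,
which Kolen et al.~\cite{Kolen2007} derive from circular-arc coloring.
Garey et al.~\cite{Garey1980} prove the latter problem hard
by passing from disjoint paths through a word problem for products of symmetric groups.
Marx~\cite{Marx2003} gives a shorter proof,
which starts from Vygen's hardness result for Eulerian disjoint paths~\cite{Vygen1995}.

If the vehicles offered for a trip may be chosen freely, other hardness results can replace ISMA.
Arkin and Silverberg~\cite{Arkin1987} treat fixed jobs with sets of eligible machines.
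The shortest suitable argument that we know is due to
Golovach, Paulusma, and van Leeuwen~\cite[Theorem~6]{Golovach2016}.
It reduces 3-SAT to selecting disjoint intervals, one of each color,
with a double star for each variable and a color for each clause.
Our first proof uses the same principle, namely that one long interval blocks many short ones.
This principle also underlies the hardness of list coloring on complete split graphs~\cite{Golovach2014}.
Using the nodes of a graph as colors and excluding pairs by lists of size two
is known from Fellows et al.~\cite{Fellows2011}; see also~\cite{Fiala2011}.

Our second proof rules out idle time, as the reductions in~\cite{Garey1980,Marx2003} do.
It absorbs the unused triples of a matching instance by dummy objects,
following Lenstra, Shmoys, and Tardos~\cite{Lenstra1990}.
Its solutions can be read as three-way tables with prescribed line sums.
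Deciding the existence of such tables is NP-complete by Irving and Jerrum~\cite{Irving1994},
and remains so with only three rows by De~Loera and Onn~\cite{DeLoera2004}.

\subsection{Contributions and Structure of this Paper}

Section~\ref{sec:modeling} proves the theorem as stated in~\cite{Knopp2018}.
The nodes of a graph are the vehicles, its edges are demands, and $k$ identical demands are added.
This removes the chain of reductions behind the original proof.
Compared with~\cite{Golovach2016}, it removes the literals and the variable gadgets.
That second saving is modest, and we do not claim the underlying principle as new.

The larger saving concerns the stronger statement which the proof in~\cite{Knopp2018} implicitly establishes:
the problem stays inapproximable when the offers are determined by one availability interval per vehicle.
The blocking construction does not produce such instances.
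Section~\ref{sec:availabilities} proves this statement by a single reduction
in which each vehicle makes two trips.
To our knowledge, this reduction is new and simpler than the earlier routes to that statement.
The NP-completeness of ISMA and of circular-arc coloring become consequences instead of prerequisites.
Sections~\ref{ssec:complexity} and~\ref{ssec:availabilityComplexity} each suffice for the theorem
of~\cite{Knopp2018}.
Section~\ref{sec:conclusions} concludes.

\section{Problem Description and Complexity}
\label{sec:modeling}

This section recalls the problem, describes the instances we construct, and then proves the theorem.

\subsection{Formal Problem Description}

An instance of the MOAP consists of finite sets of \emph{demands}~$D$ and \emph{vehicles}~$V$,
together with pairwise disjoint finite sets of \emph{offers}~$O_d$ for $d \in D$.
An offer~$o$ has a \emph{cost}~$c_o$, a nonempty \emph{journey interval} $T_o = [a_o, b_o)$,
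and a vehicle $v_o \in V \cup \set{\ast}$, where $\ast$ means that the fleet is not used.
A \emph{solution} selects one offer from each set~$O_d$
so that selected offers with the same vehicle in~$V$ have disjoint journey intervals.
Its cost is the sum of the costs of the selected offers and is to be minimized.

An \emph{$\alpha$-approximation algorithm} returns, for every feasible instance with nonnegative costs,
a solution that costs at most $\alpha$ times the optimum.
The factor $\alpha \geq 1$ may depend on the instance.

\subsection{Discussion}
\label{ssec:instances}

We specify a demand~$d$ by one interval~$T_d$ and a set of \emph{admissible} vehicles.
The demand has an offer of cost~$0$ for each admissible vehicle
and a \emph{taxi offer} of cost~$1$ with $v_o = \ast$.
All these offers have the journey interval~$T_d$.
Such an instance is always feasible,
and its optimum is zero if and only if the fleet can serve all demands.

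\subsection{Complexity}
\label{ssec:complexity}

The \emph{independent set problem} asks whether a given graph contains $k$ pairwise nonadjacent nodes,
where $k$ is part of the input.
It is NP-complete~\cite{Karp1972,Garey1979}, and this is the only fact used in the following proof.

\begin{theorem}[\cite{Knopp2018}]
\label{th:main}
Unless $P = NP$, the MOAP has no polynomial-time $\alpha$-approximation algorithm for any factor~$\alpha$.
\end{theorem}

\begin{proof}
Let a graph with node set~$V$ and edges $e_1, \dots, e_m$ be given, where $m \geq 1$ and $k \leq \abs{V}$.
Take the nodes as vehicles.
Create $k$ \emph{long} demands with interval $[0, m)$ that admit every vehicle,
and for each edge~$e_j$ a \emph{short} demand with interval $[j-1, j)$ that admits the two ends of~$e_j$.
A long demand overlaps every other demand, while no two short demands overlap.
Thus, the optimum is zero if and only if $k$ nodes can be set aside for the long demands
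so that every edge keeps at least one end,
that is, if and only if the graph has an independent set of size~$k$.
Since $\alpha \cdot 0 = 0$, an $\alpha$-approximation algorithm returns cost zero in exactly this case.
The construction takes polynomial time, so a polynomial-time algorithm of this kind implies $P = NP$.
\end{proof}

\section{Vehicle Availabilities}
\label{sec:availabilities}

In the proof above, a trip may exclude a vehicle for arbitrary reasons.
In the instances constructed in~\cite{Knopp2018}, the only reason is that the vehicle is not available.
This section shows that a short direct proof exists under this restriction as well.

\subsection{Modified Problem Description}

An instance of the form given in Section~\ref{ssec:instances} is an \emph{availability instance}
if every vehicle~$v$ comes with an interval~$A_v$
and is admissible for a demand~$d$ exactly when $T_d \subseteq A_v$.
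Deciding whether an availability instance has optimum zero is the problem ISMA.

In \emph{three-dimensional matching}, we are given disjoint sets $X_0, X_1, X_2$ of $q$ elements each
and a set of $n$ \emph{triples}, each containing one element of every~$X_i$.
The question is whether there is a \emph{perfect matching},
i.e., a subset of the triples that covers each element exactly once.
This problem is NP-complete~\cite{Karp1972,Garey1979}.
We write $\deg(e)$ for the number of triples containing the element~$e$.
We may assume $\deg(e) \geq 1$ for all~$e$, since otherwise the answer is no.

\subsection{Complexity}
\label{ssec:availabilityComplexity}

\begin{theorem}
\label{th:availability}
Unless $P = NP$, the MOAP has no polynomial-time $\alpha$-approximation algorithm for any factor~$\alpha$,
even when restricted to availability instances.
\end{theorem}

\begin{proof}
Given an instance of three-dimensional matching, we use its triples and elements as points in time.
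Number the triples $3, \dots, n+2$ and the elements $n+3, \dots, n+3q+2$.
For $i \in \set{0,1,2}$, let $i^+ = (i+1) \bmod 3$.
The following instance can be built in polynomial time.
\begin{itemize}
\item[-] Each triple $t = \set{x,y,z}$ has three \emph{early} demands $[0,t)$, $[1,t)$, $[2,t)$
and three \emph{late} demands $[t,x)$, $[t,y)$, $[t,z)$.
\item[-] Each element $e \in X_i$ has $\deg(e) - 1$ \emph{regular} vehicles available during $[i,e)$
and one \emph{shifted} vehicle available during $[i^+,e)$.
\end{itemize}
An approximation algorithm returns cost zero exactly when the optimum is zero.
It therefore suffices to show that the fleet can serve all demands if and only if a perfect matching exists.

Suppose there is a perfect matching.
Each element gives one of its vehicles to each triple containing it,
with the shifted vehicle going to the triple in the matching.
The three vehicles of a triple~$t$ are then all shifted or all regular.
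In both cases, their availability intervals start at $0$, $1$, $2$ in some order and end at the three elements of~$t$.
Cutting these intervals at time~$t$ yields exactly the six demands of~$t$.

Conversely, suppose the fleet serves all demands.
The total length of the demands is
\[
\sum_{i=0}^{2} \; \sum_{e \in X_i} \deg(e) \cdot (e - i).
\]
This is also the total length of the availability intervals,
because the shifts $i^+ - i$ add up to $q + q - 2q = 0$.
Hence, no vehicle is ever idle while available.
A vehicle must therefore begin with an early demand, say of the triple~$t$,
and continue at time~$t$ with a late demand of~$t$.
Its availability ends with this demand, since no demand starts at an element.
Consequently, each triple is served by three vehicles of its own,
which start at $0$, $1$, $2$ in some order and end at its three elements.
If the vehicle ending in~$X_i$ is shifted, it starts at~$i^+$.
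The vehicle ending in~$X_{i^+}$ then cannot start at~$i^+$, so it is shifted too.
Thus, a triple uses either three shifted vehicles or none.
As each element has exactly one shifted vehicle,
the triples that use shifted vehicles form a perfect matching.
\end{proof}

This construction also yields the two results on which the original proof depends.
In \emph{circular-arc coloring}, we are given arcs of a circle and a number of colors,
and intersecting arcs must receive different colors.

\begin{corollary}[\cite{Kolen2007,Garey1980}]
ISMA and circular-arc coloring are NP-complete.
\end{corollary}

\begin{proof}
Both problems are in NP, and the proof of Theorem~\ref{th:availability} is a reduction to ISMA.
Now close the time axis $[0,H)$ of that instance to a circle, where $H = n+3q+3$.
Take as arcs the intervals~$T_d$ and the complements of the intervals~$A_v$, and allow $\abs{V}$ colors.
All complements contain the point $H-1$, so they need distinct colors, which we identify with the vehicles.
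An arc~$T_d$ avoids the complement of~$A_v$ exactly when $T_d \subseteq A_v$.
Hence, a coloring exists if and only if the fleet can serve all demands.
\end{proof}

\subsection{Example}

Table~\ref{tab:example} shows the two ways of serving a triple in a solution of cost zero.
Passing from one column to the other rotates the early demands among the three vehicles.
Any mixture of the two columns would serve one early demand twice.

\begin{table}[ht]
\centering
\caption{Serving the triple $t = \set{x,y,z}$ with $x \in X_0$, $y \in X_1$, and $z \in X_2$.}
\label{tab:example}
\begin{tabular}{ccc}
\toprule
Vehicle of & Regular ($t$ not in the matching) & Shifted ($t$ in the matching) \\
\midrule
$x$ & $[0,t)$, $[t,x)$ & $[1,t)$, $[t,x)$ \\
$y$ & $[1,t)$, $[t,y)$ & $[2,t)$, $[t,y)$ \\
$z$ & $[2,t)$, $[t,z)$ & $[0,t)$, $[t,z)$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

Neither proof depends on the intervals being half-open.
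All endpoints are integers, so replacing each $[a,b)$ by $[a, b - \frac{1}{2}]$
preserves all intersections and containments.

Both proofs also work with positive costs,
provided that $\alpha$ is a constant or, more generally, $\alpha \leq 2^{p(\abs{D})}$
for a fixed polynomial~$p$ with nonnegative integer coefficients.
Give each fleet offer the cost~$1$ and each taxi offer the cost $2^{p(\abs{D})} \abs{D} + 1$,
a number with polynomially many bits.
If the fleet can serve all demands, the optimum is~$\abs{D}$,
and an $\alpha$-approximation algorithm cannot afford a taxi.
Otherwise, every solution contains a taxi.
The algorithm thus still distinguishes the two cases.

\section{Conclusion and Outlook}
\label{sec:conclusions}

The inapproximability of the MOAP has an elementary cause.
Deciding whether $k$ cars can be spared for the whole planning horizon,
while each short trip needs one of two given cars, is the independent set problem.
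If offers depend on availability intervals alone,
a cyclic shift of three start times encodes three-dimensional matching.
Both arguments rely on a large cost ratio between taxis and fleet vehicles.
If all costs lie in $[1,R]$, every solution is within a factor~$R$ of the optimum.
The best achievable factor as a function of~$R$ is not determined by our proofs
and is a natural subject for further study.

\end{document}
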